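\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal uniqueness radii for nonlinear least squares problems\\ under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a ball can be covered by a local analysis of a nonlinear least squares problem that uses only the residual, the smallest singular value of the Jacobian and a majorant function with convex derivative. For overdetermined problems, under a small residual condition which is necessary, we find the optimal uniqueness radius for stationary points and the optimal uniqueness radius for solutions, and we construct extremal examples. Just beyond the first radius there may be a spurious local minimizer, so no method that stops at stationary points has a larger guaranteed convergence radius. The Levenberg--Marquardt method converges from every smaller ball, provided that its parameter exceeds a bound independent of the dimensions and of the condition number. Lipschitz, center and Smale conditions are treated as special cases.
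\end{abstract}

\section{Introduction}\label{sec:int}
Let $\Omega\subseteq\mathbb{R}^n$ be open and let $F:\Omega\to\mathbb{R}^m$, $m\geq n$, be continuously differentiable. By a \emph{solution} of the nonlinear least squares problem
\begin{equation}\label{eq:p}
\min_{x\in\Omega}\ \tfrac12\|F(x)\|^2
\end{equation}
we mean a global minimizer, and by a \emph{stationary point} a zero of $F'(x)^TF(x)$. The problem is usually treated by the iteration
\begin{equation}\label{eq:LM}
x_{k+1}=x_k-\left[F'(x_k)^TF'(x_k)+\mu I\right]^{-1}F'(x_k)^TF(x_k),\qquad k=0,1,\ldots,
\end{equation}
which is the Gauss--Newton method for $\mu=0$ and the Levenberg--Marquardt method \cite{Lev,Mar} for $\mu>0$. A local analysis at a solution $x_*$ provides a ball of convergence and a ball of uniqueness.

For Newton's method, Wang \cite{W} found the optimal radii of both balls under generalized Lipschitz conditions. Li, Zhang and Jin \cite{LZJ} and Chen and Li \cite{CL} carried this analysis over to the Gauss--Newton method, and Dedieu and Shub \cite{DSh} treated analytic functions. Ferreira, Gon\c calves and Oliveira \cite{FGO} covered the Lipschitz and analytic cases together by means of a majorant function $f$. Write $c=\|F(x_*)\|$ and $\beta=\|F'(x_*)^\dagger\|$. Theorem~7 of \cite{FGO} (we quote the arXiv version) shows that, if $2c\beta^2D^+f'(0)<1$, then no other solution lies in a ball $B(x_*,\sigma)\subseteq\Omega$ on whose radii $t<\sigma$ one has
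\begin{equation}\label{eq:old}
\varphi(t):=\beta\,\frac{f(t)+t}{t}+c\beta^2\,\frac{f'(t)+1}{t}<1 .
\end{equation}
The zero-residual theory was extended to majorants with nonconvex derivative in \cite{G}, and tighter Lipschitz functions on restricted domains were used in \cite{ACG}. Chavent \cite{Ch} excludes spurious stationary points by conditions of another kind, on the size and curvature of the image of $F$. The extremal examples in \cite{FGO,G} have zero residual. To our knowledge, the optimal uniqueness radii for $c>0$ have not been determined, even under the Lipschitz condition.

We determine them here, for all $m>n$, all majorants with convex derivative and all residuals with $c\beta^2D^+f'(0)<1$; for larger residuals there is no uniqueness ball. Three radii $\sigma_1\le\sigma_2\le\sigma_3$ appear. They are the distances at which there can first occur, respectively, another stationary point, another point with residual $c$, and another solution. The first is also the limit of any improvement of the convergence theorem of \cite{FGO} by a method that stops at stationary points, and we prove that \eqref{eq:LM}, with $\mu$ large enough, converges from every smaller ball. We do not determine the optimal convergence radius for $\mu=0$.

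For example, let $F'$ be $K$-Lipschitz on $\mathbb{R}^n$, put $\alpha=c\beta^2K$, and take $1/(\beta K)$ as the unit of length. The convergence and uniqueness radii in \cite{FGO} are $\frac23(1-\sqrt2\alpha)$ for $\alpha<1/\sqrt2$, and $2(1-\alpha)$ for $\alpha<1/2$. For all $0<\alpha<1$ our formulas give
$$
2-\sqrt{1+3\alpha^2}\le\sigma_1^2\le\tfrac12\big(5-\sqrt{9+16\alpha^2}\big),\qquad
\sigma_2=2\sqrt{1-\alpha}<\sigma_3\le2\sqrt{1-\alpha^2}.
$$

The proofs regard the restriction of $F$ to a ray as the motion of a particle with bounded acceleration. Describing the reachable states by a support function is standard in linear control theory \cite{HLS}, and our extremal accelerations follow the tangent steering laws of \cite{BH}.

Section~\ref{sec:not} contains the notation and two elementary results. The main theorem is stated in Section~\ref{sec:main}. Its scalar functions are studied in Section~\ref{sec:maj} and related to $F$ in Section~\ref{sec:rel}. The examples are built in Section~\ref{sec:opt}, and the proof is assembled in Section~\ref{sec:proof}. Section~\ref{sec:sp} deals with special cases.

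\subsection{Notation and auxiliary results}\label{sec:not}
All norms are Euclidean or the induced operator norms. We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $A^\dagger$ for the Moore--Penrose inverse and $D^+$ for the right derivative. The first lemma measures the perturbation needed to destroy the acute angle between $b+a$ and $a$.

\begin{lemma}\label{l:angle}
Let $a,b,P,Q\in\mathbb{R}^m$ satisfy $\langle a,b\rangle=0$, $\|b\|=c$ and $\|a\|\geq\ell>0$. If $\langle b+a-P,\,a-Q\rangle\le0$, then there are $\psi\in[0,\pi/2]$ and orthogonal vectors $e_1,e_2$ of norm at most one such that
$$
\cos\psi\,\langle P,e_1\rangle+\Big(\sin\psi+\frac c\ell\cos\psi\Big)\langle Q,e_2\rangle\geq\ell .
$$
\end{lemma}
\begin{proof}
As $\langle b+a,a\rangle>0$, we may multiply $P$ and $Q$ by a common factor in $(0,1]$ and assume that the inner product is zero. Let $\Pi$ be the orthogonal projector onto the span of $a-Q$. Then $\Pi(b+a-P)=0$ and $(I-\Pi)(a-Q)=0$. Write
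$$
\Pi a=\|a\|\cos\psi\;e_1,\qquad (I-\Pi)a=\|a\|\sin\psi\;e_2,
$$
where $e_i$ is a unit vector, or zero if the corresponding component of $a$ vanishes. The component of $e_1$ orthogonal to $a$ has norm at most $\sin\psi$. Hence
$$
\langle P,e_1\rangle=\langle a+b,e_1\rangle\geq\|a\|\cos\psi-c\sin\psi,\qquad \langle Q,e_2\rangle=\|a\|\sin\psi .
$$
The expression in the statement is thus at least $\|a\|+c(\|a\|/\ell-1)\sin\psi\cos\psi\geq\ell$.
\end{proof}

\begin{proposition}\label{p:scale}
Let $\ell>0$, $c\geq0$ and $X,Z\in\mathbb{R}$. If $X\cos\psi_0+Z(\sin\psi_0+(c/\ell)\cos\psi_0)\geq\ell$ for some $\psi_0$, then there are $\lambda\in(0,1]$ and $\psi\in\mathbb{R}$ with
$$
\lambda X=\ell\cos\psi-c\sin\psi,\qquad \lambda Z=\ell\sin\psi .
$$
\end{proposition}
\begin{proof}
The vector $(X+cZ/\ell,\,Z)$ has length at least $\ell$. Choose $\lambda$ and $\psi$ so that $\lambda$ times this vector equals $\ell(\cos\psi,\sin\psi)$.
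\end{proof}

\section{Local analysis with optimal radii}\label{sec:main}
We first define the radii. Fix $c\geq0$, $\beta>0$, $0<R\le\infty$ and a continuously differentiable $f:[0,R)\to\mathbb{R}$ such that
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is convex and strictly increasing;
\item[{\bf h3)}] $\alpha:=c\beta^2D^+f'(0)<1$.
\end{itemize}
Conditions {\bf h1} and {\bf h2} are those of \cite{FGO}, and {\bf h3} is weaker than both residual conditions used there. Put $L:=D^+f'$ and $g(t):=f(t)+t$. Whenever $t\in(0,R)$ is given we write $\ell:=t/\beta$. Define
\begin{align*}
\Phi(t)&:=\max_{0\le\psi\le\pi/2}\ \frac\beta t\int_0^t\sqrt{(t-s)^2\cos^2\psi+(t\sin\psi+c\beta\cos\psi)^2}\;L(s)\,ds,\\
\Gamma_t(\psi)&:=\big(\ell\cos\psi-c\sin\psi,\ \ \ell\sin\psi-c(1-\cos\psi),\ \ c(1-\cos\psi)\big),\\
\Psi(t)&:=\min_{\psi\in\mathbb{R}}\ \max_{p\in\mathbb{R}^3,\,\|p\|\le1}\left\{\langle p,\Gamma_t(\psi)\rangle-\int_0^t\sqrt{p_1^2(t-s)^2+\big(p_2(t-s)+p_3s\big)^2}\;L(s)\,ds\right\},
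\end{align*}
and
\begin{gather*}
\sigma_1:=\sup\{t\in(0,R):\Phi(t)<1\},\qquad
\sigma_2:=\sup\{t\in(0,R):\beta^2g(t)[g(t)+2c]<t^2\},\\
\sigma_3:=\sup\{t\in(0,R):\Psi>0\text{ on }(0,t)\}.
\end{gather*}

\begin{theorem}\label{th:main}
Assume {\bf h1}--{\bf h3}. Let $F:\Omega\to\mathbb{R}^m$ be continuously differentiable, and let $x_*$ be a stationary point of \eqref{eq:p} at which $F'(x_*)$ has rank $n$, $\|F(x_*)\|=c$ and $\|F'(x_*)^\dagger\|=\beta$. Put $\kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}$ and suppose that
\begin{equation}\label{eq:M}
\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
for all $\tau\in[0,1]$ and $x\in B(x_*,\kappa)$. Then $0<\sigma_1\le\sigma_2\le\sigma_3$ and, with $r_i:=\min\{\kappa,\sigma_i\}$:
\begin{itemize}
\item[{\bf i)}] $x_*$ is the only stationary point in $B(x_*,r_1)$;
\item[{\bf ii)}] if $0<r<r_1$, $\delta:=1-\Phi(r)$, $\mu\geq245/(\beta\delta)^2$ and $x_0\in B[x_*,r]$, then the sequence \eqref{eq:LM} stays in $B[x_*,r]$ and converges to $x_*$, with
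$$
\|x_{k+1}-x_*\|^2\le\Big(1+\frac{2\delta^3}{7\mu\beta^2}\Big)^{-1}\|x_k-x_*\|^2,\qquad k=0,1,\ldots;
$$
\item[{\bf iii)}] $\|F(x)\|>c$ for all $x\in B(x_*,r_2)\setminus\{x_*\}$;
\item[{\bf iv)}] if $x_*$ is a solution of \eqref{eq:p}, then it is the only one in $B(x_*,r_3)$.
\end{itemize}
Moreover, the radii are optimal whenever $m>n\geq1$. For every $f,c,\beta$ as above, each of the following occurs for some $F:\mathbb{R}^n\to\mathbb{R}^m$ that satisfies the hypotheses with these data.
\begin{itemize}
\item[{\bf v)}] Let $\sigma_1<R$, in which case $\sigma_1<\sigma_2$, and let $t\in(\sigma_1,\sigma_2)$ be given. The point $x_*$ is the only solution, but at distance $t$ from it there is a strict local minimizer, near which $F$ is affine of rank $n$.
\item[{\bf vi)}] Let $\sigma_2<R$. Some point at distance $\sigma_2$ from $x_*$ has residual $c$.
\item[{\bf vii)}] Let $\sigma_3<R$. Both $x_*$ and a point at distance $\sigma_3$ from it are solutions.
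\end{itemize}
Finally, if $m>n$ and {\bf h1}, {\bf h2} hold but {\bf h3} fails, then some $F$ satisfying the other hypotheses has a line of solutions through $x_*$.
\end{theorem}

\begin{remark}
In item {\bf v}, the Gauss--Newton method sends a whole neighborhood of the spurious minimizer to that point in one step. No line search, trust region or regularization that leaves stationary points fixed can therefore have a guaranteed convergence radius above $\sigma_1$. By item {\bf ii}, every smaller radius is achieved, although with a rate bound that deteriorates as $r\to\sigma_1$. Neither $\mu$ nor this bound involves $n$, $m$ or $\|F'(x_*)\|$. That a condition like {\bf h3} gives convergence from \emph{some} ball is classical, see \cite[Section~10.2]{DS}.
\end{remark}

\begin{remark}
The radius $\sigma$ from \eqref{eq:old} is valid for solutions, but Proposition~\ref{p:s2} shows that it is not optimal if $c>0$ and $\sigma<R$. The abstract of the journal version of \cite{FGO} speaks of a uniqueness range for stationary points; \eqref{eq:old} does not provide one. For $F(x)=(x-x^2/2,\,c)$, $x_*=0$, $f(t)=t^2/2-t$ and $0\le c<1/2$, we have $\sigma=2(1-c)>1$, while $x=1$ is stationary.
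\end{remark}

\begin{remark}
For $c=0$ the maximum defining $\Phi$ is attained at $\psi=\pi/2$, so $\Phi=\beta(f'+1)$ and $\sigma_1$ is the constant $\nu$ of \cite{FGO}. In this case $\sigma_2=\sigma_3$ is the known radius given by \eqref{eq:old}.
\end{remark}

The hypotheses of Theorem~\ref{th:main} are in force in the next three subsections.

\subsection{The majorant function}\label{sec:maj}
We use standard facts on convex functions and support functions \cite{HL}. By {\bf h2}, $L$ is nondecreasing, right continuous, and positive on $(0,R)$. With {\bf h1} this gives
\begin{equation}\label{eq:g}
g'(t)=\int_0^tL(s)\,ds,\qquad g(t)=\int_0^t(t-s)L(s)\,ds\le\int_0^tsL(s)\,ds,\qquad 2g(t)\le tg'(t).
\end{equation}

\begin{proposition}\label{p:Phi}
The function $\Phi$ is continuous and strictly increasing, and $\Phi(0^+)=\alpha$. In particular $\sigma_1>0$. Furthermore,
\begin{equation}\label{eq:three}
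tg'(t)\le\ell\,\Phi(t),\qquad g(t)\le\ell\,\Phi(t),\qquad c\,tg'(t)\le\ell^2\Phi(t).
\end{equation}
\end{proposition}
\begin{proof}
Continuity holds because $L$ is locally bounded. After the substitution $s=tu$, the quantity being maximized is
$$
\beta\int_0^1\sqrt{t^2(1-u)^2\cos^2\psi+(t\sin\psi+c\beta\cos\psi)^2}\;L(tu)\,du .
$$
It is strictly increasing in $t$ and tends to $\alpha\cos\psi$, uniformly in $\psi$, as $t\to0$. The choice $\psi=\pi/2$ gives the first inequality in \eqref{eq:three}, and $\psi=0$ gives the other two.
\end{proof}

\begin{proposition}\label{p:s2}
We have $\sigma_2>0$, and $g(t)+c<\sqrt{\ell^2+c^2}$ for $0<t<\sigma_2$. Equality holds at $t=\sigma_2$ if $\sigma_2<R$. If $c>0$ and $\varphi(t)\le1$, then $t<\sigma_2$.
\end{proposition}
\begin{proof}
The function $g(t)/t^2=\int_0^1(1-u)L(tu)\,du$ is positive and nondecreasing, with limit $L(0)/2$ at zero. Hence $\beta^2g(t)[g(t)+2c]/t^2$ increases strictly from $\alpha$, which proves the first two sentences. By \eqref{eq:g} this quotient is at most $(\beta g(t)/t)^2+c\beta^2g'(t)/t$. If $c>0$ and $\varphi(t)\le1$, then $0<\beta g(t)/t<1$, so the quotient is less than one.
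\end{proof}

A \emph{control} on $[0,t]$ is a measurable map $\theta=(\theta_1,\theta_2)$ into the closed unit disc. It \emph{generates} the point
\begin{equation}\label{eq:XYW}
(X,Y,W)=\int_0^t\big((t-s)\theta_1(s),\ (t-s)\theta_2(s),\ s\,\theta_2(s)\big)L(s)\,ds .
\end{equation}
Let $\mathcal Z_t$ be the set of these points, and put $j:=\int_0^tsL(s)\,ds/g(t)$, so that $j\geq1$.

\begin{proposition}\label{p:Z}
The set $\mathcal Z_t$ is convex and compact, and:
\begin{itemize}
\item[{\bf a)}] $X^2+Y^2\le g(t)^2$ on $\mathcal Z_t$, and $(X,Y,jY)\in\mathcal Z_t$ whenever $X^2+Y^2\le g(t)^2$;
\item[{\bf b)}] if $(X,Y,W)\in\mathcal Z_t$ and $|\lambda|,|\lambda'|\le1$, then $(\lambda'X,\lambda Y,\lambda W)\in\mathcal Z_t$;
\item[{\bf c)}] if $(X,Y,W)\in\mathcal Z_t$, $Y>0$ and $W\le W'\le Y$, then $(X,Y,W')\in\mathcal Z_t$;
\item[{\bf d)}] $\Psi$ is continuous and nonnegative, and $\Psi(t)=0$ if and only if $\Gamma_t(\psi)\in\mathcal Z_t$ for some $\psi$. In particular, $\Psi(t)=0$ if $g(t)\geq\ell$.
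\end{itemize}
\end{proposition}
\begin{proof}
The controls form a convex, weakly compact subset of $L^2$, of which $\mathcal Z_t$ is a continuous linear image. Item {\bf a} follows from the triangle inequality and from constant controls, and {\bf b} by scaling $\theta_1$ and $\theta_2$. In {\bf c}, the point lies between $(X,Y,W)$ and $(X,Y,jY)$.

Maximizing pointwise in $\theta(s)$ shows that the integral in the definition of $\Psi$ is the support function of $\mathcal Z_t$ at $p$. So the inner maximum is the distance from $\Gamma_t(\psi)$ to $\mathcal Z_t$. The expression in braces is jointly continuous and periodic in $\psi$, so $\Psi$ is continuous. If $g(t)\geq\ell$, then $\Gamma_t(0)=(\ell,0,0)\in\mathcal Z_t$ by {\bf a}.
\end{proof}

\begin{proposition}\label{p:s3}
We have $\sigma_2\le\sigma_3$, with equality if $c=0$. If $c>0$ and $\sigma_2<R$, then $\sigma_2<\sigma_3$.
\end{proposition}
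\begin{proof}
Every point $(X,Y,W)=\Gamma_t(\psi)$ satisfies
\begin{equation}\label{eq:Gam}
X^2+(Y+c)^2=\ell^2+c^2,\qquad X\sin\psi=Y\cos\psi-W .
\end{equation}
If it lies in $\mathcal Z_t$, then $\sqrt{\ell^2+c^2}\le g(t)+c$, so $t\geq\sigma_2$. Suppose that $t=\sigma_2$ and $c>0$. Equality in the triangle inequality forces $(X,Y)=(0,g(t))$, hence $\theta=(0,1)$ almost everywhere and $W=jY\geq Y>0$. But \eqref{eq:Gam} gives $W=Y\cos\psi$. Thus $\cos\psi=1$ and $W=c(1-\cos\psi)=0$, a contradiction. So $\Psi(\sigma_2)>0$, and $\sigma_3>\sigma_2$ by continuity. If $c=0$ and $\sigma_2<R$, then $g(\sigma_2)=\sigma_2/\beta$ and $\Psi(\sigma_2)=0$.
\end{proof}

\subsection{Relationship between the majorant function and the least squares problem}\label{sec:rel}
Translate so that $x_*=0$. For $x$ with $0<t:=\|x\|<\kappa$, put
$$
A:=F'(0),\quad E:=F'(x)-A,\quad b:=F(0),\quad a:=Ax,\quad P:=b+a-F(x),\quad Q:=-Ex .
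$$
Thus $F(x)=b+a-P$ and $F'(x)x=a-Q$. For every $y\in\mathbb{R}^n$ we have $\langle Ay,b\rangle=0$ and $\|Ay\|\geq\|y\|/\beta$.

\begin{lemma}\label{l:rep}
There is a measurable $\Theta:[0,t]\to\mathbb{R}^m$ with $\|\Theta\|\le1$ such that
$$
P=\int_0^t(t-s)\Theta(s)L(s)\,ds,\qquad Q=t\int_0^t\Theta(s)L(s)\,ds .
$$
Moreover,
\begin{equation}\label{eq:norms}
\|E\|\le g'(t),\qquad\|P\|\le g(t),\qquad\|Q\|\le tg'(t),
\end{equation}
and, for $\psi\in[0,\pi/2]$ and orthogonal vectors $e_1,e_2$ of norm at most one,
\begin{equation}\label{eq:key}
\cos\psi\,|\langle P,e_1\rangle|+\Big(\sin\psi+\frac c\ell\cos\psi\Big)|\langle Q,e_2\rangle|\le\ell\,\Phi(t).
\end{equation}
\end{lemma}
\begin{proof}
Let $z(s)=F(sx/t)$. By \eqref{eq:M}, $\|z'(s_2)-z'(s_1)\|\le\int_{s_1}^{s_2}L$ for $0\le s_1\le s_2\le t$. So $z'$ is absolutely continuous and $z''=-\Theta L$ almost everywhere, with $\|\Theta\|\le1$. Integration gives the formulas for $P$ and $Q$. Together with \eqref{eq:M} for $\tau=0$, they give \eqref{eq:norms}. After adjusting the signs of $e_1$ and $e_2$, the left side of \eqref{eq:key} is
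$$
\int_0^t\big\langle\Theta(s),\ (t-s)\cos\psi\;e_1+(t\sin\psi+c\beta\cos\psi)\,e_2\big\rangle L(s)\,ds,
$$
and the Cauchy--Schwarz inequality applies.
\end{proof}

\begin{lemma}\label{l:uni}
If $t<\sigma_1$, then $\langle F'(x)^TF(x),x\rangle>0$. If $t<\sigma_2$, then $\|F(x)\|>c$.
\end{lemma}
\begin{proof}
If $\langle b+a-P,a-Q\rangle\le0$, then Lemma~\ref{l:angle} and \eqref{eq:key} give $\Phi(t)\geq1$. For the second claim, combine $\|F(x)\|\geq\|b+a\|-\|P\|\geq\sqrt{\ell^2+c^2}-g(t)$ with Proposition~\ref{p:s2}.
\end{proof}

Since $\|A\|$ is not bounded in terms of our data, a step of \eqref{eq:LM} need not be short, however large $\mu$ is. We therefore treat short and long steps separately, starting from an identity familiar from the proximal point method \cite{Roc}.

\begin{lemma}\label{l:LM}
Let $\epsilon>0$, $\Phi(t)\le1-7\epsilon$ and $0<\zeta:=1/(\mu\beta^2)\le\epsilon^2/5$. Then the point $y$ obtained from $x$ by one step of \eqref{eq:LM} satisfies $(1+98\epsilon^3\zeta)\|y\|^2\le t^2$.
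\end{lemma}
\begin{proof}
Put $d=y-x$, $w=F(x)+F'(x)d$ and $v=F'(x)y$. Then $F'(x)^Tw=-\mu d$, so
\begin{equation}\label{eq:fejer}
t^2-\|y\|^2=\|d\|^2+\frac2\mu\langle w,v\rangle .
\end{equation}
Also, $w=b+Ay-(P-Ed)$ and $v=Ay-(Q-Ed)$.

Suppose first that $\|d\|\le\epsilon t$. We claim that $\langle w,v\rangle>\epsilon\|v\|^2$. Otherwise $\langle w-\epsilon v,(1-\epsilon)v\rangle\le0$, and Lemma~\ref{l:angle} applies to
$$
a'=(1-\epsilon)Ay,\quad P'=P-\epsilon Q-(1-\epsilon)Ed,\quad Q'=(1-\epsilon)(Q-Ed),\quad \ell'=(1-\epsilon)^2\ell .
$$
Take the resulting $\psi,e_1,e_2$ and put $q=\sin\psi+(c/\ell)\cos\psi$. Since $\sin\psi+(c/\ell')\cos\psi\le q/(1-\epsilon)^2$, we obtain
$$
(1-\epsilon)\ell'\le\cos\psi\,|\langle P,e_1\rangle|+q\,|\langle Q,e_2\rangle|+\epsilon\|Q\|+(1+q)\|Ed\| .
$$
By \eqref{eq:norms} and \eqref{eq:three}, the last two terms add up to at most $\epsilon(3+c/\ell)\,tg'(t)\le4\epsilon\ell\,\Phi(t)$. With \eqref{eq:key} this yields
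$$
(1-\epsilon)^3\le(1+4\epsilon)(1-7\epsilon)<1-3\epsilon,
$$
which is false. This proves the claim. Since $\|v\|\geq(1/\beta-g'(t))\|y\|\geq7\epsilon\|y\|/\beta$, the conclusion follows from \eqref{eq:fejer}.

Suppose now that $\|d\|>\epsilon t$. We have $w=v+b+Q-P$ and $\langle b,v\rangle=\langle b,Ey\rangle$. Therefore, by \eqref{eq:norms} and \eqref{eq:three},
$$
\langle w,v\rangle\geq-\tfrac14\|Q-P\|^2-c\,g'(t)\|y\|\geq-\frac{t^2+t\|y\|}{\beta^2}\geq-\frac{3t^2+\|y\|^2}{2\beta^2}.
$$
Then \eqref{eq:fejer} gives $(1-\zeta)\|y\|^2\le(1-\epsilon^2+3\zeta)t^2\le(1-\zeta)^2t^2$. Hence $(1+\zeta)\|y\|^2\le t^2$. This suffices, because $\epsilon\le1/7$ implies $98\epsilon^3<1$.
\end{proof}

At a second solution, the image of the ray must touch the sphere of radius $c$ tangentially. The next lemma shows that, if any admissible curve does so at time $t$, then so does a plane curve with the least initial speed $1/\beta$.

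\begin{lemma}\label{l:tangent}
If $x$ is a stationary point and $\|F(x)\|=c$, then $\Psi(t)=0$.
\end{lemma}
\begin{proof}
By Proposition~\ref{p:Z}{\bf d} we may assume $g(t)<\ell$. Then $c>0$, since $c=0$ would give $a=P$. Put
$$
e=F(x)/c,\qquad Y=\langle P,e\rangle,\qquad X=\|P-Ye\|,\qquad W=\langle Q-P,e\rangle .
$$
The components of $\Theta$ along $P-Ye$ (taken as zero if $X=0$) and along $e$ form a control which generates $(X,Y,W)$. From $b+a=P+ce$ and $\langle a-Q,e\rangle=0$ we get
$$
\langle a,e\rangle=Y+W,\qquad\langle b,e\rangle=c-W,\qquad D:=X^2+Y^2+2cY=\|a\|^2\geq\ell^2 .
$$
Bessel's inequality for the orthogonal vectors $a$ and $b$ gives
\begin{equation}\label{eq:bessel}
(Y+W)^2/D+(1-W/c)^2\le1 .
\end{equation}
As $X^2+Y^2<\ell^2\le D$, we have $Y>0$, and then $0<W<2c$ by \eqref{eq:bessel}. Write $W=c(1-\cos\chi)$ with $0<\chi<\pi$. The identity
$$
(Y+W)^2-(Y^2+2cY)\sin^2\chi=(W-Y\cos\chi)^2
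$$
shows that \eqref{eq:bessel} is equivalent to $X\geq\xi:=|W-Y\cos\chi|/\sin\chi$. We now move the point $(X,Y,W)$ continuously in $\mathcal Z_t$, regarding $D$, $\chi$ and $\xi$ as functions of it.

\emph{Step 1: lowering the speed.} Keeping $X$ fixed, we let $(Y,W)\to(0,0)$ through points with $Y>0$ and $0<W<2c$, without increasing $\xi$.
\begin{itemize}
\item If $W>Y\cos\chi$, multiply $(Y,W)$ by a factor decreasing from $1$ towards $0$, as Proposition~\ref{p:Z}{\bf b} allows. Then $\chi$ decreases, and so does $\xi=c\tan(\chi/2)\,[1-(Y/W)\cos\chi]$. Stop if $\xi$ reaches zero.
\item If $W<Y\cos\chi$, increase $W$ until $W=Y\cos\chi$, as Proposition~\ref{p:Z}{\bf c} allows. Meanwhile $\chi$ increases and stays below $\pi/2$, so $\xi$ decreases to zero.
\item Once $\xi=0$, that is, $W=cY/(c+Y)$, follow the curve $(\lambda Y,\ c\lambda Y/(c+\lambda Y))$ as $\lambda\downarrow0$. On it $\xi=0$. Its second coordinate lies between $\lambda W$ and $\lambda Y$, so we stay in $\mathcal Z_t$ by Proposition~\ref{p:Z}{\bf b} and~{\bf c}.
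\end{itemize}
Along this path \eqref{eq:bessel} persists, and $D$ tends to $X^2<\ell^2$. Hence the path contains a point with
$$
Y>0,\qquad D=\ell^2,\qquad H:=(Y+W)^2/\ell^2+(1-W/c)^2\le1 .
$$

\emph{Step 2: reaching a plane configuration.} From that point, move along the segment to $(\lambda X,\lambda Y,j\lambda Y)$, where $\lambda=g(t)/\sqrt{X^2+Y^2}\geq1$. Then move along the arc $g(t)(\sin\vartheta,\cos\vartheta,j\cos\vartheta)$, with $\vartheta$ decreasing to $0$. This path lies in $\mathcal Z_t$ by Proposition~\ref{p:Z}{\bf a} and convexity, and $D$ does not decrease on it. At its end $X=0$, so the Cauchy--Schwarz inequality gives
$$
\ell^2+c^2\le D+c^2=\big[(Y+W)+(c-W)\big]^2\le(\ell^2+c^2)H .
$$
Thus some point of the path has $H=1$ and $D\geq\ell^2$. There we can write $Y+W=\ell\sin\psi$ and $c-W=c\cos\psi$, and we have
$$
X^2\geq\ell^2+c^2-(Y+c)^2=(\ell\cos\psi-c\sin\psi)^2 .
$$
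By Proposition~\ref{p:Z}{\bf b}, $\Gamma_t(\psi)\in\mathcal Z_t$.
\end{proof}

\subsection{Optimality of the balls of convergence and uniqueness}\label{sec:opt}
Let $m>n$. Given $t\in(0,R)$, an angle $\psi$ and a control $\theta$ on $[0,t]$, let $z:\mathbb{R}\to\mathbb{R}^2$ be the curve with absolutely continuous derivative such that
\begin{equation}\label{eq:init}
z(0)=c(-\sin\psi,\cos\psi),\qquad z'(0)=\beta^{-1}(\cos\psi,\sin\psi),
\end{equation}
with $z''=-\theta L$ on $[0,t]$ and $z''=0$ elsewhere. If $\theta$ generates $(X,Y,W)$, then
\begin{equation}\label{eq:end}
z(t)=(\ell\cos\psi-c\sin\psi-X,\ \ \ell\sin\psi+c\cos\psi-Y),\qquad tz_2'(t)=\ell\sin\psi-(Y+W).
\end{equation}
Define $F:\mathbb{R}^n\to\mathbb{R}^m$ by
\begin{equation}\label{eq:ex}
F(u_1,\ldots,u_n)=\big(z(u_1),\,u_2/\beta,\ldots,u_n/\beta,\,0,\ldots,0\big).
\end{equation}
The origin is stationary with residual $c$, and all singular values of $F'(0)$ equal $1/\beta$. The left side of \eqref{eq:M} at $u$ vanishes if $u_1\le0$. Otherwise it is at most
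$$
u_1\int_\tau^1L(su_1)\,ds\le\|u\|\int_\tau^1L(s\|u\|)\,ds=f'(\|u\|)-f'(\tau\|u\|).
$$
So $F$ satisfies the hypotheses of Theorem~\ref{th:main} with $x_*=0$ and $\kappa=R$, and Section~\ref{sec:rel} applies to it. Note that $(s,0,\ldots,0)$ is stationary exactly when $\langle z(s),z'(s)\rangle=0$. If this holds at $s=t$, then, $z$ being affine outside $[0,t]$,
\begin{equation}\label{eq:out}
\|z(s)\|>c\quad(s<0),\qquad\|z(s)\|\geq\|z(t)\|\quad(s>t).
\end{equation}

\begin{lemma}\label{l:ex2}
If $\sigma_2<R$, then item {\bf vi} holds and $\sigma_1<\sigma_2$.
\end{lemma}
\begin{proof}
Take $t=\sigma_2$, $\theta=(0,1)$ and $(\cos\psi,\sin\psi)=(c,\ell)/\sqrt{\ell^2+c^2}$. By \eqref{eq:end} and Proposition~\ref{p:s2}, $z(t)=(0,c)$. Rolle's theorem for $\|z\|^2$ gives a stationary point at a distance in $(0,\sigma_2)$ from the origin. By Lemma~\ref{l:uni}, this distance is at least $\sigma_1$.
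\end{proof}

\begin{lemma}\label{l:ex1}
For every $t\in(\sigma_1,\sigma_2)$ there is a function as in item {\bf v}.
\end{lemma}
\begin{proof}
Let $\psi_0$ attain the maximum in $\Phi(t)>1$. Choose $t'<t$ so that the corresponding integral over $[0,t']$ still exceeds $\ell$. On $[0,t']$ let $\theta(s)$ be the unit vector in the direction
$$
\big((t-s)\cos\psi_0,\ \ t\sin\psi_0+c\beta\cos\psi_0\big),
$$
and let $\theta=0$ on $(t',t]$. Then $X$ and $Z:=Y+W$ satisfy the hypothesis of Proposition~\ref{p:scale}. For the resulting angle $\psi$ and the control $\lambda\theta$, \eqref{eq:end} gives $z_1(t)=z_2'(t)=0$.

We may also arrange that $z_1'(t)\ne0$. On $J=(t',(t+t')/2)$ the functions $L(s)$ and $(t-s)L(s)$ are linearly independent. So there is $\eta:J\to[-1,1]$ with $\int_J(t-s)\eta L=0\neq\int_J\eta L$. If $z_1'(t)=0$, replace the control on $J$ by $(\eta,0)$. This changes $z_1'(t)$, but neither $z(t)$ nor $z_2'(t)$.

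Now $(t,0,\ldots,0)$ is stationary, and $F$ is affine of rank $n$ near it, so it is a strict local minimizer. Since $t<\sigma_2$, Lemma~\ref{l:uni} and \eqref{eq:out} give $\|z(s)\|>c$ for all $s\neq0$. Hence the origin is the only solution.
\end{proof}

\begin{lemma}\label{l:ex3}
If $\sigma_3<R$, then item {\bf vii} holds.
\end{lemma}
\begin{proof}
By continuity, $t=\sigma_3$ is the least zero of $\Psi$. Choose $\psi$ and a control $\theta$ which generates $(X,Y,W)=\Gamma_t(\psi)$. By \eqref{eq:end}, $z(t)=(0,c)$ and $z_2'(t)=0$. In view of \eqref{eq:out}, it remains to show that $\|z\|\geq c$ on $[0,t]$, and we may assume $c>0$.

First, $Y\geq0$. Otherwise \eqref{eq:Gam} gives $g(t)^2\geq X^2+Y^2=\ell^2-2cY>\ell^2$. Then $g(s)>s/\beta$ for some $s<t$, and $s$ is a smaller zero of $\Psi$.

For $0\le\lambda\le1$ let $z^\lambda$ be the curve with angle $\psi$ and control $\lambda\theta$. By Lemma~\ref{l:uni}, $\|z^\lambda\|\geq c$ on $[0,\sigma_2]$. Since $Y\geq0$ and $(X,Y)\neq0$, the point $z^\lambda(t)=(0,c)+(1-\lambda)(X,Y)$ has norm greater than $c$ for $\lambda<1$. The function $M(\lambda)=\min_{[\sigma_2,t]}\|z^\lambda\|$ is continuous, and $M(0)>c$.

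Suppose that $M(1)<c$. Then $M(\lambda)=c$ for some $\lambda<1$, and the minimum is attained at some $s\in[\sigma_2,t)$. This $s$ is an interior minimizer of $\|z^\lambda\|$ on $[0,t]$, so it gives a stationary point with residual $c$. By Lemma~\ref{l:tangent}, $\Psi(s)=0$, contrary to the choice of $t$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
\begin{proof}
Propositions~\ref{p:Phi} and~\ref{p:s3} give $\sigma_1>0$ and $\sigma_2\le\sigma_3$. Either $\sigma_2=R$, or $\sigma_1<\sigma_2$ by Lemma~\ref{l:ex2}. So $\sigma_1\le\sigma_2$, strictly if $\sigma_1<R$.

Items {\bf i} and {\bf iii} follow from Lemma~\ref{l:uni}. For {\bf ii}, note that $\Phi(t)\le1-\delta$ for $0<t\le r$ and that $x_*$ is a fixed point of \eqref{eq:LM}. Then apply Lemma~\ref{l:LM} inductively with $\epsilon=\delta/7$. If $x_*$ is a solution, then every other solution is stationary with residual $c$, so {\bf iv} follows from Lemma~\ref{l:tangent}. Items {\bf v}, {\bf vi} and {\bf vii} are Lemmas~\ref{l:ex1}, \ref{l:ex2} and~\ref{l:ex3}.

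If {\bf h3} fails, use in \eqref{eq:ex} the circle $z(s)=c\,(\sin(s/(c\beta)),\cos(s/(c\beta)))$. It satisfies \eqref{eq:init} with $\psi=0$, and $\|z''\|=1/(c\beta^2)\le L(0)$, which implies \eqref{eq:M}. Every point of the first coordinate axis is a solution.
\end{proof}

\section{Special cases}\label{sec:sp}
A radius that is optimal under \eqref{eq:M} need not be optimal in a smaller class of functions, nor valid in a larger one. We examine three classes. Throughout, $x_*$ is a stationary point at which $F'$ has rank $n$, and $c$, $\beta$, $\kappa$ are as in Theorem~\ref{th:main}.

\subsection{Optimal radii under the Lipschitz condition}
\begin{theorem}\label{th:lip}
Let $R=\infty$ and $K>0$. Suppose that $F'$ is $K$-Lipschitz on $B(x_*,\kappa)$ and $\alpha=c\beta^2K<1$. Then Theorem~\ref{th:main} applies with $f(t)=Kt^2/2-t$, and the examples in {\bf v}--{\bf vii} have $K$-Lipschitz derivative on $\mathbb{R}^n$. The number $T=\beta K\sigma_1$ is the positive root of
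\begin{equation}\label{eq:T}
\max_{0\le\psi\le\pi/2}\int_0^1\sqrt{T^2u^2\cos^2\psi+(T\sin\psi+\alpha\cos\psi)^2}\;du=1 .
\end{equation}
Moreover,
$$
2-\sqrt{1+3\alpha^2}\le T^2\le\frac{5-\sqrt{9+16\alpha^2}}2,\qquad
\sigma_2=\frac{2\sqrt{1-\alpha}}{\beta K}\le\sigma_3\le\frac{2\sqrt{1-\alpha^2}}{\beta K},
$$
and $\sigma_2<\sigma_3$ if $c>0$.
\end{theorem}
\begin{proof}
Here $L\equiv K$, so the examples have $\|z''\|\le K$. Equation \eqref{eq:T} and the value of $\sigma_2$ follow by substitution. By the triangle and Cauchy--Schwarz inequalities, the square of the integral in \eqref{eq:T} lies between the values at $(\cos\psi,\sin\psi)$ of the quadratic forms $M_{1/4}$ and $M_{1/3}$, where
$$
M_\lambda=\begin{pmatrix}\lambda T^2+\alpha^2&\alpha T\\ \alpha T&T^2\end{pmatrix}.
$$
The entries are nonnegative, so the maximum of the form over $\psi\in[0,\pi/2]$ is the largest eigenvalue. This eigenvalue increases with $T$. It reaches one at the least positive root of $\det(I-M_\lambda)=(1-\lambda T^2)(1-T^2)-\alpha^2$, which gives the bounds on $T$.

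To bound $\sigma_3$, take in Section~\ref{sec:opt} the values $\psi=\arccos\alpha$, $\theta=(0,1)$ and $t=2\sin\psi/(\beta K)$. Then $z(t)=c(\sin\psi,\cos\psi)$ and $z'(t)=\beta^{-1}(\cos\psi,-\sin\psi)$, so $\Psi(t)=0$ by Lemma~\ref{l:tangent}. The last claim is in Proposition~\ref{p:s3}.
\end{proof}

\begin{remark}
All three radii have exact order $\sqrt{1-\alpha}/(\beta K)$ as $\alpha\to1$. For $\alpha=1/4$ and $\beta K=1$, the convergence and uniqueness radii of \cite{FGO} are $0.43\ldots$ and $1.5$, whereas $0.95<\sigma_1<0.96$ and $1.73<\sigma_3<1.94$.
\end{remark}

\subsection{Optimal radii under the center condition}
The uniqueness proof in \cite{FGO} needs \eqref{eq:M} only for $\tau=0$, see Remark~3 there. Under this weaker hypothesis the optimal radii have simpler formulas. With $\varphi$ from \eqref{eq:old}, put
$$
\Phi_C(t):=\sqrt{\varphi(t)^2+\beta^2[f'(t)+1]^2},\qquad\sigma_C:=\sup\{t\in(0,R):\Phi_C(t)<1\}.
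$$

\begin{theorem}\label{th:center}
Assume the hypotheses of Theorem~\ref{th:main}, but \eqref{eq:M} only for $\tau=0$. Then {\bf i} and {\bf ii} hold with $\Phi_C,\sigma_C$ in place of $\Phi,\sigma_1$, and {\bf iii} holds unchanged. For $m>n$ both radii are optimal in this class. Namely, for every $t\in(\sigma_C,R)$ there is an example with a stationary point at distance $t$ from $x_*$. For every $t\in(\sigma_2,R)$ there is one in which $x_*$ and another point of $B[x_*,t]$ are solutions.
\end{theorem}
\begin{proof}
The center condition gives $\|E\|\le g'(t)$ and, by integration, the rest of \eqref{eq:norms}. So the left side of \eqref{eq:key} is at most $\ell\,[\varphi(t)\cos\psi+\beta g'(t)\sin\psi]\le\ell\,\Phi_C(t)$. The function $\Phi_C$ increases strictly from $\alpha$ and satisfies \eqref{eq:three}. Lemmas~\ref{l:uni} and~\ref{l:LM} use nothing else about $F$ and $\Phi$, so {\bf i}--{\bf iii} follow.

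For the examples, use \eqref{eq:init} and \eqref{eq:ex} with $z'(s)=z'(0)-g'(s)\eta(s)$ on $[0,t]$, and $z'$ constant on either side. Here $\eta$ is any continuous map into the unit disc, so the center condition holds.

Let $t>\sigma_C$. Take $\eta=(1,0)$ on $[0,t']$ and $\eta(t)=(0,1)$, and put $X=\int_0^tg'\eta_1$ and $Z=tg'(t)$. As $t'\to t$, the length of $(X+cZ/\ell,Z)$ tends to $\ell\,\Phi_C(t)>\ell$. So Proposition~\ref{p:scale} applies for $t'$ near $t$. With its angle $\psi$ and with $\lambda\eta$ we get $z_1(t)=z_2'(t)=0$.

Let $t>\sigma_2$. If $c=0$, use Lemma~\ref{l:ex2}. If $c>0$, decrease $t$ if necessary so that $g(t)-g(\sigma_2)<c$, and take $\psi$ as in that lemma. Let $\eta=(0,\eta_2)$, where $0\le\eta_2\le1$, $\eta_2=1$ on $[0,\sigma_2]$ and $\eta_2(t)=0$. Let $z^\lambda$ correspond to $\lambda\eta$. For $s\geq t$ both coordinates of $z^\lambda(s)$ are positive and increasing. For $s\le\sigma_2$ we have $\|z^\lambda(s)\|\geq c$. The minimum of $\|z^\lambda\|$ on $[\sigma_2,t]$ exceeds $c$ for $\lambda=0$ and is at most $c$ for $\lambda=1$. For some $\lambda$ it equals $c$, and that curve gives the example.
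\end{proof}

\begin{remark}
For $f(t)=Kt^2/2-t$ we get $\beta K\sigma_C=\frac25(\sqrt{5-4\alpha^2}-\alpha)$, which has order $1-\alpha$ as $\alpha\to1$. Thus the cases $\tau>0$ of \eqref{eq:M} change the order of magnitude of the radius for stationary points. For solutions, Theorem~\ref{th:lip} shows that they gain at most a factor $\sqrt{1+\alpha}$.
\end{remark}

\subsection{Optimal radii under Smale's condition}
Let $F$ be analytic and suppose, in the spirit of \cite{S}, that for some $\gamma>0$
\begin{equation}\label{eq:smale}
\|F^{(k)}(x_*)\|\le k!\,\gamma^{k-1},\qquad k\geq2 .
\end{equation}
As shown in \cite[Section~3.2]{FGO}, \eqref{eq:M} then holds with $R=1/\gamma$ and $f(t)=t/(1-\gamma t)-2t$. For $c>0$, however, passing to this majorant loses information. Define on $(0,1/\gamma)$
$$
\Phi_S(t):=\max_{0\le\psi\le\pi/2}\ \beta\gamma\sum_{k=2}^\infty(\gamma t)^{k-2}\sqrt{t^2\cos^2\psi+k^2(t\sin\psi+c\beta\cos\psi)^2}.
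$$
This function is continuous and increases strictly from $\alpha=2c\beta^2\gamma$ to infinity.

\begin{theorem}\label{th:smale}
Assume \eqref{eq:smale} and $\alpha<1$, and let $\sigma_S$ be the root of $\Phi_S(t)=1$. Then {\bf i} and {\bf ii} hold with $\Phi_S,\sigma_S$ in place of $\Phi,\sigma_1$, and {\bf iii} holds with
$$
\sigma_2=\frac{2(1-\alpha)}{\gamma\big(2-\alpha+\sqrt{\alpha^2+4\beta^2(1-\alpha)}\big)} .
$$
For $m>n$ these radii are optimal. Among the analytic functions on $B(x_*,1/\gamma)$ satisfying these hypotheses, one has a stationary point at distance $\sigma_S$ from $x_*$, and one has residual $c$ at distance $\sigma_2$. If $c>0$, then $\sigma_S>\sigma_1$.
\end{theorem}
\begin{proof}
The Taylor series at $x_*=0$ converges on $B(0,1/\gamma)$, and by the identity theorem it represents $F$ on $B(0,\kappa)$. Hence \eqref{eq:norms} holds, and
$$
P=\sum_{k\geq2}\gamma^{k-1}t^k\,\Theta_k,\qquad Q=\sum_{k\geq2}k\gamma^{k-1}t^k\,\Theta_k,\qquad\|\Theta_k\|\le1 .
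$$
The Cauchy--Schwarz inequality in each term gives \eqref{eq:key} for $\Phi_S$. The choices $\psi=\pi/2$ and $\psi=0$ give \eqref{eq:three} for $\Phi_S$. So Lemmas~\ref{l:uni} and~\ref{l:LM} apply as before. With $u=\gamma t$, the equation for $\sigma_2$ reads $\beta^2u^2+\alpha(1-u)=(1-u)^2$, and its root in $(0,1)$ gives the stated value.

For the examples, use \eqref{eq:init} and \eqref{eq:ex} with
$$
z(s)=z(0)+sz'(0)-\sum_{k\geq2}\gamma^{k-1}s^k\theta_k,\qquad\theta_k\in\mathbb{R}^2,\quad\|\theta_k\|\le1,
$$
so that \eqref{eq:smale} holds. With $\theta_k=(0,1)$ and $\psi$ as in Lemma~\ref{l:ex2}, we get $z(\sigma_2)=(0,c)$. Next let $t=\sigma_S$, let $\psi_0$ attain the maximum in $\Phi_S(t)$, and put $p=\cos\psi_0$ and $q=\sin\psi_0+(c/\ell)\cos\psi_0$. Let $\theta_k$ be the unit vector in the direction $(p,kq)$. The numbers $X=\sum\gamma^{k-1}t^k\theta_{k,1}$ and $Z=\sum k\gamma^{k-1}t^k\theta_{k,2}$ satisfy $pX+qZ=\ell$. Proposition~\ref{p:scale} provides $\psi$ and coefficients $\lambda\theta_k$ for which $z_1(t)=z_2'(t)=0$.

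Finally, let $c>0$. In the maximum defining $\Phi_S(t)$, the angle $\pi/2$ gives $\beta g'(t)$, while $\arctan(\ell/c)$ gives more. So $p,q>0$. We have $L(s)=\sum_{k\geq2}k(k-1)\gamma^{k-1}s^{k-2}$ and
$$
\int_0^tk(k-1)s^{k-2}\,\big(p(t-s),\,qt\big)\,ds=t^k(p,kq).
$$
The direction of the integrand is not constant, so the triangle inequality is strict in each term. Therefore $\Phi(\sigma_S)>\Phi_S(\sigma_S)=1$, that is, $\sigma_1<\sigma_S$.
\end{proof}

\begin{remark}
Item {\bf iv} remains valid under \eqref{eq:smale}, but the examples in {\bf v} and {\bf vii} are not analytic. In this class we do not claim optimality for local minimizers or, when $c>0$, for a second solution.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ACG} I. K. Argyros, Y. J. Cho and S. George. Extended convergence of Gauss-Newton's method and uniqueness of the solution. \emph{Carpathian J. Math.}, 34(2):135--142, 2018.
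\bibitem{BH} A. E. Bryson and Y.-C. Ho. \emph{Applied Optimal Control}. Hemisphere, Washington, 1975.
\bibitem{Ch} G. Chavent. \emph{Nonlinear Least Squares for Inverse Problems}. Springer, 2009.
\bibitem{CL} J. Chen and W. Li. Convergence of Gauss-Newton's method and uniqueness of the solution. \emph{Appl. Math. Comput.}, 170(1):686--705, 2005.
\bibitem{DSh} J.-P. Dedieu and M. Shub. Newton's method for overdetermined systems of equations. \emph{Math. Comp.}, 69(231):1099--1115, 2000.
\bibitem{DS} J. E. Dennis, Jr. and R. B. Schnabel. \emph{Numerical Methods for Unconstrained Optimization and Nonlinear Equations}. SIAM, Philadelphia, 1996.
\bibitem{FGO} O. P. Ferreira, M. L. N. Gon\c calves and P. R. Oliveira. Local convergence analysis of the Gauss-Newton method under a majorant condition. \emph{J. Complexity}, 27(1):111--125, 2011. arXiv:1003.5004.
\bibitem{G} M. L. N. Gon\c calves. Local convergence of the Gauss-Newton method for injective-overdetermined systems of equations under a majorant condition. \emph{Comput. Math. Appl.}, 66:490--500, 2013.
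\bibitem{HLS} H. Hermes and J. P. LaSalle. \emph{Functional Analysis and Time Optimal Control}. Academic Press, New York, 1969.
\bibitem{HL} J.-B. Hiriart-Urruty and C. Lemar\'echal. \emph{Convex Analysis and Minimization Algorithms I}. Springer, Berlin, 1993.
\bibitem{Lev} K. Levenberg. A method for the solution of certain non-linear problems in least squares. \emph{Quart. Appl. Math.}, 2:164--168, 1944.
\bibitem{LZJ} C. Li, W.-H. Zhang and X.-Q. Jin. Convergence and uniqueness properties of Gauss-Newton's method. \emph{Comput. Math. Appl.}, 47:1057--1067, 2004.
\bibitem{Mar} D. W. Marquardt. An algorithm for least-squares estimation of nonlinear parameters. \emph{J. Soc. Indust. Appl. Math.}, 11:431--441, 1963.
\bibitem{Roc} R. T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14:877--898, 1976.
\bibitem{S} S. Smale. Newton's method estimates from data at one point. In \emph{The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics}, pages 185--196. Springer, New York, 1986.
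\bibitem{W} X. Wang. Convergence of Newton's method and uniqueness of the solution of equations in Banach space. \emph{IMA J. Numer. Anal.}, 20(1):123--134, 2000.
\end{thebibliography}
\end{document}
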